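# Sample Complexity of Policy Search with Parameter-based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search methods explore either by perturbing actions or by drawing a whole policy from a prior once per episode. We determine what the second option gains, for every class of Gaussian policies with bounded means and every class of finite-action policies. The task is to match the best policy of the class in an arbitrary Markov decision process of horizon $H$. The cost of exploration can be made subexponential in $H$

1. with action noise around boundedly many policies, if and only if the class is finite;
2. with a fixed prior, if and only if its representation dimension is finite at every scale;
3. with a learned prior, if and only if it is online learnable.

In the last two cases we find the exponent up to a factor $O(\log H)$. Each scheme is exponentially stronger than the previous one, and a learned prior is nearly optimal among all algorithms. For linear Gaussian policies, exploring with $M$ distinct policies costs $\exp(\Theta(\sqrt H+H/\log M))$ trajectories, up to a factor of the dimension. Temporally correlated action noise does not improve this trade-off.

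## 1 Introduction

A policy search method can improve only after it has seen some reward, so it has to explore. Action-based methods such as REINFORCE add fresh noise to every action. Parameter-based methods (Sehnke et al., 2010) draw a policy from a prior and keep it for the whole episode. Experiments often favor the second approach when rewards are sparse (Plappert et al., 2018).

Xu, Gao and Gu (2020) gave a variance reduced algorithm of each kind, SRVR-PG and SRVR-PG-PE. For both they state an $O(\epsilon^{-3/2})$ bound on the number of trajectories needed to reach $\|\nabla J\|_2^2\le\epsilon$. They also suggest that the second algorithm benefits from exploring the parameter space. Stationarity cannot detect such a benefit, because a policy that almost never meets a reward is already almost stationary.

We therefore compare exploration schemes on the underlying task: matching the best policy of a class $\Pi$, with no assumption on the environment. Importance sampling solves this task with $e^{O(H)}$ trajectories. We ask which schemes avoid this cost, for which classes, and by how much. Table 1 gives the answer in terms of two scale-sensitive dimensions defined in Section 4.

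**Table 1.** Logarithm of the exploration cost at constant accuracy. Exponents are capped at $O(H)$, and $\tilde\Theta$ hides one factor $\log H$.

| Exploration | General class | $o(H)$ if and only if | Linear Gaussian |
|---|---|---|---|
| Action-based, $M$ policies | $\Omega(H)$ for fixed $M$ and infinite $\Pi$ | $\Pi$ is finite (bounded $M$) | $\Theta(\sqrt H+H/\log M)$ |
| Fixed prior | $\tilde\Theta(\inf_\delta\{\mathrm{Rep}_\delta+H\delta^2\})$ | every $\mathrm{Rep}_\delta<\infty$ | $\Theta(\sqrt H)$ |
| Learned prior, or any algorithm | $\tilde\Theta(\inf_\delta\{\mathrm{Seq}_\delta+H\delta^2\})$ | every $\mathrm{Seq}_\delta<\infty$ | $\Theta(\sqrt H)$ |

With a zero baseline, SRVR-PG is subject to the lower bounds of the first row, and SRVR-PG-PE to those of the second. Reaching the third row requires moving the prior before any reward has been seen.

The main technical difficulty is the last lower bound. A stochastic policy descending a shattered tree soon takes a wrong turn, after which its behavior is arbitrary. Repeating every step until errors are negligible loses a logarithm and destroys the equivalence. We instead plant random checks in the tree, so that the environment can detect and undo wrong turns at constant overhead.

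### 1.1 Additional Related Work

**Comparisons of the two kinds of exploration.** Existing analyses of policy gradient concern gradient variance (Zhao et al., 2011), local convergence (Vemula et al., 2019), or global convergence under gradient domination (Montenegro et al., 2024). Action noise is known to fail exponentially on particular chain problems that randomized value functions solve (Osband et al., 2019). To our knowledge, the characterization by class, the separation of fixed from learned priors in policy search, and the trade-off in $M$ are new.

**Agnostic policy search.** The exponential upper bound goes back to Kearns et al. (1999). Jia et al. (2023) study deterministic classes on a fixed state space through their spanning capacity, and leave stochastic classes to future work; see also arXiv:2612.24588. In our model many states may share one feature, so our lower bounds do not settle their question.

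Algorithm 1 below is EXP4 (Auer et al., 2002). McMahan and Streeter (2009) and Eldowa et al. (2024) bound its regret by the overlap of the outcome distributions. Our Lemma A.2(1) is a variant of the former bound.

**Online and private learning.** Our dimensions are metric versions of those of Littlestone (1988) and Rakhlin et al. (2015), and of Beimel et al. (2013). We use the expert construction of Ben-David et al. (2009), the boosting of priors of Beimel et al., and the class of lines of Feldman and Xiao (2014). Moran et al. (2023) found an analogous division between distribution-dependent and distribution-independent priors in supervised learning. Our backtracking walk draws on noisy search (Feige et al., 1994) and tree codes (Schulman, 1996).

**Notation.** Logarithms are natural, and $y_+=\max\{y,0\}$. The Hellinger distance is $\mathrm{dist}(P,Q)=(1-\int\sqrt{pq})^{1/2}\le1$. The Rényi divergence is $D_2(P\|Q)=\log\int p^2/q$. The positive constants $c,C$ may change from line to line. They depend only on $m$ and $b$ in Assumption 4.1.

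## 2 Backgrounds on Policy Search

**Environments.** An environment is a Markov decision process of horizon $H\ge2$ on a standard Borel state space $\mathcal S$, together with a feature map $\phi:\mathcal S\to\mathcal X$. Except in Section 4.2, $\mathcal X$ is countable. A trajectory $\tau=(s_0,a_0,\ldots,s_H)$ has features $x_h=\phi(s_h)$ and return
$$\mathcal R(\tau)=\sum_{h<H}r(s_h,a_h,s_{h+1})\in[0,1].$$
Bounded discounted returns fit this form after rescaling and adding the time to the state. The learner observes states, features, actions and rewards.

**Policies.** The class $\Pi$ consists of maps $\pi:\mathcal X\to\mathcal P$, where $\mathcal P$ is a family of action distributions. A *memoryless* policy may use any action distribution that depends only on $(h,x_h)$. A *general* policy may use the whole history.

We write $g_h$ for the action distribution of a policy $g$ at step $h$, $\mathbb P_g$ for its trajectory law, and $J(g)$ for its expected return. Trajectory densities are taken with respect to the true transitions combined with counting or Lebesgue measure on actions. Thus $p_g(\tau)=\prod_hg_h(a_h)$ is known to the learner. For a prior $\nu$ over policies, $p_\nu=\int p_g\,d\nu(g)$.

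**Goal.** An algorithm receives a finite comparison set $\Pi_0\subseteq\Pi$, collects $N$ trajectories, and returns a general policy $\hat\pi$. It is *$\epsilon$-optimal* if, in every environment,
$$\mathbb E J(\hat\pi)\ge\max_{\pi\in\Pi_0}J(\pi)-\epsilon .$$
For a finite class one takes $\Pi_0=\Pi$, and for a parametric class a fine net. We put $L=\log(2|\Pi_0|)$. This factor is needed already in supervised learning, and we regard $N/L$ as the cost of exploration.

**Exploration schemes.** We distinguish three schemes.

- *Action-based with $M$ policies.* Until the first nonzero reward, the algorithm runs at most $M$ distinct policies, all memoryless. It may choose them adaptively.
- *Fixed prior.* Until the first nonzero reward, each episode runs an independent draw from a prior on memoryless policies. The prior depends only on $\Pi$ and $H$.
- *Learned prior.* Each episode runs a policy of $\Pi_0$, drawn from a prior that may depend on earlier episodes.

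The first two schemes are unrestricted once a reward has been seen. With a zero baseline, the gradient estimates of SRVR-PG and SRVR-PG-PE vanish as long as the rewards do. Hence SRVR-PG run from $M$ initial points belongs to the first scheme, and SRVR-PG-PE belongs to the second.

## 3 The Algorithms

Algorithm 1 learns the prior. It uses the loss $1-\mathcal R$, so a failed episode lowers the weight of every policy that was likely to produce it.

> **Algorithm 1 (learned prior).** Input: $\Pi_0$, $N$, step size $\eta$.
> 1. Let $\mu_1$ be uniform on $\Pi_0$.
> 2. For $t=1,\ldots,N$:
>    - draw $\pi_t\sim\mu_t$ and run it to obtain $\tau_t$;
>    - set $\hat\ell_t(\pi)=(1-\mathcal R(\tau_t))\,p_\pi(\tau_t)/p_{\mu_t}(\tau_t)$;
>    - set $\mu_{t+1}(\pi)\propto\mu_t(\pi)e^{-\eta\hat\ell_t(\pi)}$.
> 3. Return $\pi_t$ for a uniformly random $t$.

Algorithm 2 samples from one prior and uses truncated importance weights.

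> **Algorithm 2 (fixed prior).** Input: $\Pi_0$, $N$, prior $\nu$, threshold $\Gamma$.
> 1. Draw $\tau_1,\ldots,\tau_N$ independently from $p_\nu$.
> 2. Return a maximizer over $\Pi_0$ of $\hat J(\pi)=\frac1N\sum_t\mathcal R(\tau_t)\min\{p_\pi(\tau_t)/p_\nu(\tau_t),\Gamma\}$.

In both algorithms the denominator is the density of the whole mixture. Neither assumes that importance weights between policies have bounded variance.

## 4 Main Theory

Our only assumption concerns the action distributions.

**Assumption 4.1.** Either $\mathcal P$ is the set of all distributions on $m$ actions, or $\mathcal P=\{\mathcal N(y,I_m):\|y\|_2\le b\}$.

This covers deterministic and softmax policies on finitely many actions. After rescaling, it also covers fixed-variance Gaussian policies with any bounded mean function.

**Proposition 4.2.** There is a constant $A\ge1$, depending only on $m$ and $b$, such that:

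1. For $\delta\le1$, $\mathcal P$ has a $\delta$-net of size at most $(A/\delta)^A$.
2. For $Q\in\mathcal P$ and $\delta>0$ there is a positive density $Q^\delta$ with $D_2(P\|Q^\delta)\le A\delta^2$ for all $P\in\mathcal P$ within distance $\delta$ of $Q$.
3. There is an estimator $\hat P\in\mathcal P$ which, from $n$ samples of any $P\in\mathcal P$, attains $\mathbb E\,\mathrm{dist}(\hat P,P)^2\le A/n$.

**Definition 4.3 (sequential dimension).** Consider a complete binary tree. Each internal node $v$ carries a feature $x_v$ and distributions $P_{v,0},P_{v,1}\in\mathcal P$ at distance at least $\delta$. A set $V\subseteq\Pi$ *shatters* the tree if every leaf $w$ has a policy $\pi_w\in V$ with
$$\mathrm{dist}(\pi_w(x_v),P_{v,i})\le\delta/4$$
whenever the path to $w$ takes branch $i$ at $v$. Let $\mathrm{Seq}_\delta(V)$ be the supremum of the depths of such trees, with $\mathrm{Seq}_\delta(\emptyset)=-1$. Write $\mathrm{Seq}_\delta=\mathrm{Seq}_\delta(\Pi)$. We call $\Pi$ *online learnable* if this is finite for every $\delta>0$.

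**Definition 4.4 (representation dimension).** For $\pi\in\Pi$ and a distribution $D$ on $\mathcal X$, let
$$\mathrm{Good}(\pi,D)=\big\{g:\mathcal X\to\mathcal P\ :\ D\{x:\mathrm{dist}(g(x),\pi(x))>\delta\}\le1/4\big\}.$$
With $\nu$ ranging over priors on maps $\mathcal X\to\mathcal P$, set
$$\mathrm{Rep}_\delta=\inf_\nu\sup_{\pi,D}\log\frac1{\nu(\mathrm{Good}(\pi,D))}.$$

### 4.1 Sample Complexity of the Three Schemes

In the next two theorems, $\delta\in[H^{-1/2},1]$ and $\epsilon\in(0,1)$ are arbitrary. The tuning of the algorithms is given in the proofs.

**Theorem 4.5 (learned prior).**

1. If some algorithm is $\epsilon$-optimal for $\Pi_0$ with $N^*$ trajectories, then Algorithm 1 is $2\epsilon$-optimal with $\lceil2(N^*+1)L/\epsilon^2\rceil$ trajectories.
2. For every $\Pi_0$, Algorithm 1 is $\epsilon$-optimal with
$$N\le\exp\big(C\min\{H,\ \mathrm{Seq}_\delta\log H+H\delta^2\}\big)\,L/\epsilon^3 .$$
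3. If $k=\min\{\mathrm{Seq}_\delta,H\delta^2\}\ge C$, there is a set $\Pi_0$ of size at most $2^H$ for which every $0.1$-optimal algorithm needs $N\ge e^{ck}$.

**Theorem 4.6 (fixed prior).**

1. There is a prior on memoryless policies with which, for every $\Pi_0$, Algorithm 2 is $\epsilon$-optimal with
$$N\le\exp\big(C\min\{H,\ \mathrm{Rep}_\delta\log H+H\delta^2\}\big)\,L/\epsilon^3 .$$
2. If $k=\min\{\mathrm{Rep}_\delta,H\delta^2\}\ge C$, then for every prior there is a set $\Pi_0$ of size two for which every $0.1$-optimal algorithm with that fixed prior needs $N\ge e^{ck}$.

**Theorem 4.7 (action-based exploration).** Suppose that $\Pi_0=\{\pi_1,\ldots,\pi_{10M}\}$ and a distribution $D$ on $\mathcal X$ satisfy
$$\mathbb E_{x\sim D}\,\mathrm{TV}(\pi_i(x),\pi_j(x))\ge\Delta\qquad(i\ne j).$$
If $H\Delta^2\ge8\log(500M^2)$, then every $0.1$-optimal action-based algorithm with $M$ policies needs $N\ge0.1\,e^{H\Delta^2/8}$.

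**Remark 4.8.** Let $\kappa=\min\{H,\inf_\delta(\mathrm{Seq}_\delta+H\delta^2)\}$, and suppose $\kappa\ge C$. At $\delta^2=\kappa/(2H)$ we have $\mathrm{Seq}_\delta\ge\kappa/2$. Theorem 4.5 therefore places the optimal exponent between $c\kappa$ and $C\kappa\log H$. The same holds for fixed priors with $\mathrm{Rep}_\delta$. For instance, a dimension of order $\delta^{-p}$ gives the exponent $\tilde\Theta(H^{p/(p+2)})$.

No bound in terms of $\mathrm{Seq}_\delta$ alone can remove the logarithm. The indicators of all subsets of a $k$-element set have dimension $k$ and need only $O(k2^k)$ trajectories. The indicators of all sets of at most $k$ integers also have dimension $k$. For $k<H$ they need $\binom Hk/5$ trajectories, by Lemma A.3 applied to $H$ distinct features.

Call a scheme *subexponential for $\Pi$* if it can be $0.1$-optimal with $e^{o(H)}L$ trajectories, uniformly over $\Pi_0$.

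**Corollary 4.9.**

1. Action-based exploration with some $M$ independent of $H$ is subexponential if and only if $\Pi$ is finite.
2. A fixed prior is subexponential if and only if $\mathrm{Rep}_\delta<\infty$ for every $\delta>0$.
3. A learned prior is subexponential if and only if $\Pi$ is online learnable. Otherwise every algorithm needs $e^{\Omega(H)}$ trajectories.

Moreover, for each two consecutive schemes there is a class on which the first needs $e^{\Omega(H)}$ trajectories and the second needs only $H^{O(1)}L$.

**Remark 4.10.** For deterministic two-action policies and $\delta<1/2$, $\mathrm{Seq}_\delta$ is the Littlestone dimension, and $\mathrm{Rep}_\delta$ is the representation dimension up to an additive constant. Their finiteness characterizes learnability under approximate differential privacy (Alon et al., 2022) and pure differential privacy (Beimel et al., 2013), respectively. For such classes, a fixed prior has polynomial cost exactly when the class is learnable with pure privacy. A learned prior has polynomial cost exactly when it is learnable with approximate privacy.

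### 4.2 Implication for Gaussian Policy

Consider the Gaussian policies studied by Xu et al. (2020), normalized as
$$\pi_\theta(x)=\mathcal N(\theta^\top x,1),\qquad \theta,x\in\mathbb R^d,\quad\|\theta\|_2\le1,\quad\|x\|_2\le1 .$$
Here we compete with the whole class and obtain the full trade-off with no logarithmic gap.

**Theorem 4.11.** Let $H\ge C$, $d\ge\sqrt H$ and $M\ge2$. The least number $N(M)$ of trajectories of a $0.1$-optimal action-based algorithm with $M$ policies satisfies
$$\exp\Big(c\Big(\sqrt H+\frac H{\log M}\Big)\Big)\le N(M)\le d\,\exp\Big(C\Big(\sqrt H+\frac H{\log M}\Big)\Big).$$
The lower bound also holds if episodes may use actions $a_h=f(x_h)+\xi_h$, where only the functions $f$ count towards $M$ and the sequence $(\xi_h)$ is chosen arbitrarily before each episode.

Every algorithm needs $e^{c\sqrt H}$ trajectories. Both the fixed prior $\mathcal N(0,H^{-1/2}I)$ and a learned prior need at most $d\,e^{C\sqrt H}$.

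**Remark 4.12.** The noise model includes Ornstein–Uhlenbeck noise and colored noise. With polynomially many mean functions, all of these need $e^{\Omega(H/\log H)}$ trajectories. Attaining the optimal exponent takes $e^{\Omega(\sqrt H)}$ distinct mean functions.

## 5 Conclusions

We characterized the policy classes on which action noise, a fixed prior and a learned prior avoid a cost exponential in the horizon. The three conditions are strictly nested, and a learned prior succeeds whenever any algorithm does.

The results are statistical and worst-case over environments. Algorithm 1 takes time linear in $|\Pi_0|$ per episode, and we have not optimized the dependence on $\epsilon$.

## A Proof of the Main Theory

We use three lemmas, proved in Appendix B. The first turns closeness along each trajectory into coverage.

**Lemma A.1.** Let $\nu$ be a prior on general policies with positive densities, and let $r\ge0$. Define
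$$G_\pi(\tau)=\Big\{g:\sum_hD_2(\pi(x_h)\|g_h)\le r\text{ along }\tau\Big\}.$$
For all $\beta,\Gamma>0$, in every environment,
$$\int(p_\pi-\Gamma p_\nu)_+\le\mathbb P_\pi\big(\nu(G_\pi(\tau))<\beta\big)+\frac{e^r}{4\beta^2\Gamma}.$$

The second turns coverage into learning.

**Lemma A.2.** Fix an environment and $\pi^*\in\Pi_0$.

1. Suppose $q\ge0$, $\int q\le\Gamma$, and $\int(p_\pi-q)_+\le\zeta$ for all $\pi\in\Pi_0$. Then Algorithm 1 with $\eta=\sqrt{2L/(\Gamma N)}$ satisfies
$$J(\pi^*)-\mathbb EJ(\hat\pi)\le\zeta+\sqrt{2\Gamma L/N}.$$
2. Algorithm 2 satisfies
$$J(\pi^*)-\mathbb EJ(\hat\pi)\le\int(p_{\pi^*}-\Gamma p_\nu)_++4\sqrt{\Gamma L/N}.$$

In particular, suppose that $\nu(G_\pi(\tau))\ge\beta$ for all $\pi\in\Pi$ and all $\tau$. Take $\Gamma=e^r/(2\beta^2\epsilon)$ and $q=\Gamma p_\nu$. Then both algorithms are $\epsilon$-optimal with
$$N=\big\lceil32e^rL/(\beta^2\epsilon^3)\big\rceil. \tag{1}$$
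Algorithm 1 does not run $\nu$. It needs only that $\nu$ exists.

For the third lemma, fix dynamics whose state records the history. Any trajectory event can then be rewarded at the last step. All our lower bound constructions are of this kind. The *null run* of an algorithm is its run with all rewards zero. It *hits* an event if one of its $N$ trajectories lies in that event.

**Lemma A.3.** Consider an $\epsilon$-optimal algorithm, and let $\hat\tau$ be a trajectory of the policy returned by its null run. For every $\pi\in\Pi_0$ and every event $E$,
$$\mathbb P_\pi(E)\le\epsilon+\Pr(\text{the null run hits }E)+\Pr(\hat\tau\in E). \tag{2}$$
Now let $\epsilon=0.1$. Suppose that finitely many events $E_i$ and policies $\pi_i\in\Pi_0$ have $\mathbb P_{\pi_i}(E_i)\ge0.8$ on average over $i$, and that no trajectory lies in more than half of the events. Then the null run hits at least a fraction $0.2$ of the events in expectation.

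### A.1 Proof of Theorem 4.5

**Part 1.** Given an environment, add the history to its state and consider the null run of the given algorithm. Sum the laws of its $N^*$ trajectories and the law of $\hat\tau$. This measure has mass $N^*+1$. By (2), it gives every event $E$ mass at least $\mathbb P_\pi(E)-\epsilon$. The density $q$ of its absolutely continuous part therefore satisfies $\int(p_\pi-q)_+\le\epsilon$ for all $\pi\in\Pi_0$. Apply Lemma A.2(1) with $\Gamma=N^*+1$.

**Part 2.** Fix any $Q\in\mathcal P$. The single policy that always plays $Q^1$ gives (1) with $\beta=1$ and $r=AH$. This proves the bound with exponent $CH$.

Now let $k=\mathrm{Seq}_\delta<\infty$, and let $\mathcal Q$ be a $\delta/4$-net from Proposition 4.2. For $V\subseteq\Pi$ and $Q\in\mathcal Q$ put
$$V(x,Q)=\{\pi\in V:\mathrm{dist}(\pi(x),Q)\le\delta/4\}.$$
Let $Q^*(V,x)$ maximize $\mathrm{Seq}_\delta(V(x,Q))$ over $\mathcal Q$, with ties broken in a fixed order. For nonempty $V$,
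$$\mathrm{dist}(Q,Q^*(V,x))\ge\delta\quad\Longrightarrow\quad\mathrm{Seq}_\delta(V(x,Q))<\mathrm{Seq}_\delta(V). \tag{3}$$
Otherwise both restrictions would shatter trees of depth $\mathrm{Seq}_\delta(V)$. Joining them under the root $(x,Q,Q^*)$ would give a deeper tree shattered by $V$.

An *expert* is a list of at most $k$ pairs $(h,Q)$ with distinct times $h$ and $Q\in\mathcal Q$. It starts with $V=\Pi$. At a listed time it predicts the listed $Q$ and replaces $V$ by $V(x_h,Q)$. At other times it predicts $Q^*(V,x_h)$. There are at most $(1+H|\mathcal Q|)^k\le e^{Ck\log H}$ experts.

Fix $\pi\in\Pi$ and a feature sequence, and build a list as follows. At time $h$, let $Q$ be a net point nearest to $\pi(x_h)$. List $(h,Q)$ if $\mathrm{dist}(Q,Q^*(V,x_h))\ge\delta$. The policy $\pi$ always stays in $V$, so by (3) at most $k$ pairs are listed. All predictions of this expert are within $2\delta$ of $\pi(x_h)$.

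Turn each expert into a general policy by playing $Q^{2\delta}$ whenever it predicts $Q$. Let $\nu$ be uniform on these policies. Then (1) holds with $r=4AH\delta^2$ and $\beta=e^{-Ck\log H}$.

**Part 3.** Put $n=\lceil1600A/\delta^2\rceil$. By Proposition 4.2 and Markov's inequality, $n$ samples from $P\in\mathcal P$ give
$$\Pr\big(\mathrm{dist}(\hat P,P)<\delta/4\big)\ge0.99. \tag{4}$$
Let $K=\lfloor ck\rfloor$, with $c$ so small that $6K\le\mathrm{Seq}_\delta$ and $225Kn\le H$. Since $k\ge C$, we may assume $K\ge10$. Take a shattered tree of depth $6K$, with nodes named by binary strings.

To *query* a node $v$, the environment shows $x_v$ for $n$ steps and computes $\hat P$ from the actions. The answer is the $i$ for which $P_{v,i}$ is nearer to $\hat P$, with ties going to $0$. If the path to a leaf $w$ takes branch $i$ at $v$, then by (4) the policy $\pi_w$ answers $i$ with probability at least $0.99$.

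*Random checks.* Take a second binary tree, of depth $K$. Give each non-root node $u$ an independent uniform label $z_u\in\{0,1\}^5$. Embed this tree in the shattered tree by concatenation:
$$\psi(\emptyset)=\emptyset,\qquad\psi(ui)=\psi(u)\,i\,z_{ui}.$$
To *check* the node $ui$, the environment queries the five nodes $\psi(u)\,i\,z'$, where $z'$ runs over the proper prefixes of $z_{ui}$. The check passes if each answer equals the next bit of $z_{ui}$. The check of the root always passes.

*Dynamics.* The environment performs $45K$ moves of a walk on the second tree, starting at the root.

- At an internal node it runs the check. If the check passes, then with probability $0.9$ it moves to a uniformly random child.
- In all other cases, including at leaves, it moves to the parent. The root counts as its own parent.

Each move is allotted $5n$ steps, and unused steps are idle. For a leaf $\ell$, let $E_\ell$ be the event that the walk visits $\ell$.

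*The policy $\pi_{\psi(\ell)}$ reaches $\ell$.* Fix $\ell$ and condition on the labels along its path. These labels determine the policy. Given all labels, the walk is a finite Markov chain. Let $\alpha_u\le0.9$ be its probability of moving down from $u$. At internal nodes on the path, $\alpha_u\ge0.9\cdot0.95\ge0.8$.

Let $u$ be an internal node off the path, and condition also on the labels of its proper ancestors. The pass probabilities for the $32$ values of $z_u$ sum to one. Indeed, they are the probabilities of the possible routes when one follows the policy's answers for five levels. The label $z_u$ is still uniform, so the odds $\omega_u=\alpha_u/(1-\alpha_u)\le10\alpha_u$ have conditional mean at most $9/32$.

For $u$ off the path, let $T_u$ be the expected number of moves from $u$ to its parent, given all labels. At leaves $T_u=1$. Elsewhere, conditioning on the first move gives
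$$T_u=1+\alpha_u\Big(\frac{T_{u0}+T_{u1}}2+T_u\Big),\qquad\text{so}\qquad T_u=1+\omega_u\Big(1+\frac{T_{u0}+T_{u1}}2\Big).$$
The factor $\omega_u$ does not depend on labels below $u$. Since $1+3\cdot\frac9{32}\le2$, induction from the leaves shows that $T_u$ has mean at most $2$ given the labels of its proper ancestors.

Let $S_j$ be the expected number of moves from depth $j$ to depth $j+1$ on the path, given all labels, and put $S_{-1}=0$. Let $\alpha\ge0.8$ be the downward probability at depth $j$, and let $u$ be the wrong child. Then
$$S_j=1+\frac\alpha2(T_u+S_j)+(1-\alpha)(S_{j-1}+S_j).$$
This gives $S_j\le2.5+T_u+S_{j-1}/2$, and hence $\mathbb ES_j\le9$.

The mean time to reach $\ell$ is thus at most $9K$. By Markov's inequality, $\mathbb P_{\pi_{\psi(\ell)}}(E_\ell)$ has mean at least $0.8$ over the labels.

*Conclusion.* Fix labels for which these probabilities average at least $0.8$ over $\ell$, and let $\Pi_0=\{\pi_{\psi(\ell)}\}_\ell$. Every trajectory lies in at most $45K\le2^K/2$ of the $2^K$ events. Lemma A.3 gives $45KN/2^K\ge0.2$. Since $k\ge C$, this yields $N\ge e^{ck}$. ∎

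### A.2 Proof of Theorem 4.6

**Part 1.** The exponent $CH$ is obtained as before. Suppose $\mathrm{Rep}_\delta<\infty$, and let $T=\lceil9\log H\rceil$. Choose a prior that gives every set $\mathrm{Good}(\pi,D)$ mass at least $e^{-\mathrm{Rep}_\delta-1/T}$. Draw $g^1,\ldots,g^T$ from it independently.

Define $\bar g(x)$ as the first $g^t(x)$ that has more than half of $g^1(x),\ldots,g^T(x)$ within distance $2\delta$. If there is none, use $g^1(x)$. Let $\nu$ be the law of the memoryless policy $x\mapsto\bar g(x)^{3\delta}$.

Fix $\pi$ and $x_0,\ldots,x_{H-1}$. Let $e_t(h)$ count the indices $s\le t$ with $\mathrm{dist}(g^s(x_h),\pi(x_h))>\delta$. Let $D_t$ be the law of $x_h$ when $h$ is drawn with probability proportional to $2^{e_{t-1}(h)}$.

The distribution $D_t$ depends only on earlier draws. Hence, with probability at least $\beta=e^{-T\,\mathrm{Rep}_\delta-1}$, every $g^t$ lies in $\mathrm{Good}(\pi,D_t)$. In that case
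$$\sum_h2^{e_T(h)}\le H(5/4)^T<2^{T/2}.$$
So at each $x_h$, more than half of the $g^t$ are within $\delta$ of $\pi$. Any of these qualifies in the definition of $\bar g(x_h)$. Since two majorities intersect, $\mathrm{dist}(\bar g(x_h),\pi(x_h))\le3\delta$. Now apply (1) with $r=9AH\delta^2$.

**Part 2.** Let $\nu$ be the given prior, and let $n$ be as in (4). Take $K=\lfloor ck\rfloor$ with $K<\mathrm{Rep}_\delta$ and $2Kn\le H$. Divide the episode into $2K$ blocks of $n$ steps, followed by idle steps.

Define a prior $\tilde\nu$ on maps $\tilde g:\mathcal X\to\mathcal P$ as follows. Draw $g\sim\nu$ and a uniform block $j$. Independently for each $x$, simulate the $n$ actions of $g$ in block $j$ with constant feature $x$, and let $\tilde g(x)$ be the resulting estimate $\hat P$.

Since $\mathrm{Rep}_\delta>K$, there is a pair $(\pi_1,D_1)$ whose good set has $\tilde\nu$-mass below $e^{-K}$. Apply the same fact to the equal mixture of $\tilde\nu$ and the point mass at $\pi_1$. This gives a pair $(\pi_2,D_2)$, and we have
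$$\tilde\nu(\mathrm{Good}(\pi_i,D_i))\le2e^{-K}\quad(i=1,2),\qquad\pi_1\notin\mathrm{Good}(\pi_2,D_2). \tag{5}$$

*Dynamics.* Phase 1 consists of the first $K$ blocks and phase 2 of the remaining $K$. Each block of phase $i$ shows one fresh feature $x\sim D_i$. The block passes if $\mathrm{dist}(\hat P,\pi_i(x))\le\delta/2$. Let $F_i$ be the event that at least $0.95K$ blocks of phase $i$ pass. Put $E_1=F_1\setminus F_2$ and $E_2=F_2$. These two events are disjoint.

Under any memoryless policy the blocks are independent. By (4), $\pi_i$ passes a block of phase $i$ with probability at least $0.99$. By (4) and (5), $\pi_1$ passes a block of phase 2 with probability at most $0.76$. Hoeffding's inequality gives $\mathbb P_{\pi_i}(E_i)\ge0.8$ once $K\ge C$.

*The prior misses both events.* Suppose that $g$ passes block $j$ of phase $i$ with probability at least $0.9$. Given $(g,j)$, the $D_i$-mass of features on which $\tilde g$ is more than $\delta$ from $\pi_i$ has mean at most $0.1$. By Markov's inequality, $\tilde g\in\mathrm{Good}(\pi_i,D_i)$ with conditional probability at least $0.6$.

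By (5), the policies $g$ having such a block in phase $i$ therefore have $\nu$-mass at most $2K\cdot2e^{-K}/0.6\le7Ke^{-K}$. Every other $g$ has $\mathbb P_g(F_i)\le e^{-K/200}$ by Hoeffding's inequality. Lemma A.3 now gives
$$N\big(7Ke^{-K}+e^{-K/200}\big)\ge0.2,$$
so $N\ge e^{ck}$. ∎

### A.3 Proof of Theorem 4.7

Let the features be independent draws from $D$, and let $P_i$ be the law of $(x_h,a_h)$ under $\pi_i$. For each $i<j$ choose a test set $S$ with $|P_i(S)-P_j(S)|\ge\Delta$.

Let $E_i$ be the event that, for every test set $S$, the empirical frequency of $S$ differs from $P_i(S)$ by less than $\Delta/4$. These events are disjoint. Hoeffding's inequality gives
$$\mathbb P_{\pi_i}(E_i)\ge1-100M^2e^{-H\Delta^2/8}\ge0.8 .$$

Under a memoryless policy $g$, the pairs $(x_h,a_h)$ are independent. Let $\bar P$ be their average law. Say that $g$ *matches* $i$ if $|\bar P(S)-P_i(S)|<\Delta/2$ for all test sets. A policy matches at most one index. For any other index, $E_i$ requires a deviation of $\Delta/4$ in a specified direction, so $\mathbb P_g(E_i)\le e^{-H\Delta^2/8}$.

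The policies of the null run match at most $M$ of the $10M$ indices. Lemma A.3 gives $0.2\le0.1+Ne^{-H\Delta^2/8}$. ∎

### A.4 Proof of Corollary 4.9

A finite class is learned by running each of its policies $O(\log(2|\Pi|))$ times. An infinite class contains $10M$ distinct policies. The uniform distribution on finitely many features separating them gives some $\Delta>0$, so Theorem 4.7 applies.

For parts 2 and 3, suppose the relevant dimension is finite at all scales. The upper bounds give $\limsup_HH^{-1}\log(N/L)\le C\delta^2$ for every $\delta>0$. If instead it is infinite at one scale $\delta$, the lower bounds give $N\ge e^{cH\delta^2}$ for all large $H$, with $L\le H+1$.

For the separations we use deterministic two-action policies, identified with subsets of $\mathcal X$. The polynomial bounds follow by taking $\delta=H^{-1/2}$.

*Singletons of $\mathbb N$.* This class is infinite. Draw $g(x)=1$ with probability $1/8$, independently for each $x$. With probability $1/8$, $g$ is correct at the special point. Independently, by Markov's inequality, its error elsewhere is at most $1/4$ with probability at least $1/2$. Thus $\mathrm{Rep}_\delta\le\log16$.

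*Lines.* Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_p^2$ over primes $p\ge5$, and let $\Pi$ consist of their non-vertical lines. Two points lie on at most one line, so $\mathrm{Seq}_\delta\le2$.

Take $\delta=1/3$. Rounding $g(x)$ to the nearer point mass preserves goodness, so it suffices to consider binary $g$. For a line $\ell\subset\mathbb F_p^2$, let $D_\ell$ be the equal mixture of the uniform distributions on $\ell$ and on its plane. Let $g(\ell)$ and $\bar g$ be the means of $g$ on the line and on the plane. The error of $g$ under $D_\ell$ is at least
$$\tfrac12(1-g(\ell))+\tfrac12(\bar g-1/p).$$
Goodness therefore requires $g(\ell)-\bar g\ge1/4$.

The points of a random line in different columns are pairwise independent. Hence $g(\ell)$ has mean $\bar g$ and variance at most $1/(4p)$. By Chebyshev's inequality, each $g$ is good for at most a fraction $4/p$ of the lines. So $\mathrm{Rep}_{1/3}\ge\log(p/4)$ for every $p$, and it is infinite. ∎

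## B Proof of Technical Lemmas

**Proof of Proposition 4.2.** For Gaussians whose means are $t\le2b$ apart, $\mathrm{dist}^2=1-e^{-t^2/8}$ and $D_2=t^2$. Hence
$$\frac{t^2}{8+4b^2}\le\mathrm{dist}^2\le\frac{t^2}8 .$$
Use a Euclidean net of the means, $Q^\delta=Q$, and the sample mean projected onto the ball.

For $m$ actions, $\sqrt2\,\mathrm{dist}$ is the Euclidean distance between the unit vectors $\sqrt p$ and $\sqrt q$. This gives part 1. The empirical distribution has
$$\mathbb E\,\mathrm{dist}^2\le\tfrac12\sum_{a:\,p(a)>0}\frac{\mathbb E(\hat p(a)-p(a))^2}{p(a)}\le\frac m{2n},$$
which gives part 3.

For part 2 put $u=q+\delta^2$ and $Q^\delta=u/(1+m\delta^2)$. If $\mathrm{dist}(P,Q)\le\delta$, then $\sqrt p+\sqrt q\le2\sqrt q+\sqrt2\delta\le\sqrt{6u}$. Therefore
$$\sum_a\frac{p^2}u\le1+\sum_a\frac{(p-u)^2}u\le1+\sum_a\big(12(\sqrt p-\sqrt q)^2+2\delta^2\big)\le1+(24+2m)\delta^2 .$$
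It follows that $D_2(P\|Q^\delta)\le(24+3m)\delta^2$. ∎

**Proof of Lemma A.1.** Fix $g$. The divergence at step $h$ is determined before $a_h$ is drawn. Integrating out the steps from last to first gives
$$\int\frac{p_\pi^2}{p_g}\exp\Big(-\sum_hD_2(\pi(x_h)\|g_h)\Big)\le1 .$$
Hence $\int\mathbf 1\{g\in G_\pi(\tau)\}\,p_\pi^2/p_g\le e^r$.

By the Cauchy–Schwarz inequality,
$$\nu(G_\pi(\tau))^2\le p_\nu(\tau)\int_{G_\pi(\tau)}p_g(\tau)^{-1}d\nu(g).$$
Multiplying by $p_\pi^2/p_\nu$ and integrating over $\tau$ gives $\int\nu(G_\pi(\tau))^2\,p_\pi^2/p_\nu\le e^r$.

Where $\nu(G_\pi(\tau))\ge\beta$, use $(p_\pi-\Gamma p_\nu)_+\le p_\pi^2/(4\Gamma p_\nu)$. Elsewhere, bound the positive part by $p_\pi$. ∎

**Proof of Lemma A.2.** (1) For $y\ge0$ we have $e^{-y}\le1-y+\min\{y^2/2,y\}$. Telescoping the normalizing constants of the update gives
$$-L-\eta\sum_t\hat\ell_t(\pi^*)\le\sum_t\log\mathbb E_{\mu_t}e^{-\eta\hat\ell_t}\le\sum_t\mathbb E_{\mu_t}\big[-\eta\hat\ell_t+\eta\hat\ell_t\min\{\eta\hat\ell_t/2,1\}\big].$$
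Since $\mu_t$ has full support, $\hat\ell_t(\pi)$ has conditional mean $1-J(\pi)$.

Put $w_\pi=p_\pi/p_{\mu_t}$, with $0/0=0$. Then $\hat\ell_t(\pi)\le w_\pi(\tau_t)$ and $\sum_\pi\mu_t(\pi)w_\pi\le1$. Using $p_\pi\le q+(p_\pi-q)_+$, the conditional mean of $\mathbb E_{\mu_t}[\hat\ell_t\min\{\eta\hat\ell_t/2,1\}]$ is at most
$$\sum_\pi\mu_t(\pi)\int p_\pi\min\{\eta w_\pi/2,1\}\le\frac\eta2\int q+\zeta .$$
Take expectations and divide by $\eta N$. The suboptimality is at most $L/(\eta N)+\eta\Gamma/2+\zeta$, which is the claim.

(2) Truncation only lowers the estimate, so $\mathbb E\hat J(\pi)\le J(\pi)$ for all $\pi$. Also,
$$J(\pi^*)-\mathbb E\hat J(\pi^*)\le\int(p_{\pi^*}-\Gamma p_\nu)_+ .$$
Each summand of $\hat J$ lies in $[0,\Gamma]$ and has second moment at most $\Gamma$. We may assume $N\ge\Gamma L$, since the claim is trivial otherwise. Bernstein's maximal inequality gives
$$\mathbb E\max_{\pi\in\Pi_0}|\hat J(\pi)-\mathbb E\hat J(\pi)|\le\sqrt{2\Gamma L/N}+\frac{\Gamma L}{3N}\le2\sqrt{\Gamma L/N}.$$
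The claim follows from $\hat J(\hat\pi)\ge\hat J(\pi^*)$. ∎

**Proof of Lemma A.3.** Let the return be $\mathbf 1_E$, and couple this run with the null run. They coincide unless the null run hits $E$. So $\mathbb EJ(\hat\pi)$ is at most the sum of the two probabilities in (2). It is also at least $\mathbb P_\pi(E)-\epsilon$, which proves (2).

Averaging (2) over $i$ shows that the expected fraction of events hit is at least $0.8-0.1-0.5=0.2$. ∎

## C Proof of Theoretical Results for Gaussian Policy

**Upper bounds in Theorem 4.11.** By Pinsker's inequality, $|J(\pi_\theta)-J(\pi_{\theta'})|\le\sqrt H\,\|\theta-\theta'\|_2/2$. Let $\Pi_0$ be a $0.02/\sqrt H$-net of the unit ball. This loses at most $0.01$ in value, and $L\le Cd\log H$.

Let $\nu$ be the law of $\pi_\vartheta$ with $\vartheta\sim\mathcal N(0,\lambda I)$. We use the standard device of shifting a Gaussian prior (see Kakade and Ng, 2004). With $r=2\lambda H$,
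$$G_{\pi_\theta}(\tau)=\Big\{\vartheta:\sum_h((\vartheta-\theta)^\top x_h)^2\le2\lambda H\Big\}.$$
By Markov's inequality, this set has mass at least $1/2$ under $\mathcal N(\theta,\lambda I)$. The density of that law with respect to $\nu$ has second moment at most $e^{1/\lambda}$. The Cauchy–Schwarz inequality gives
$$\nu(G_{\pi_\theta}(\tau))\ge e^{-1/\lambda}/4 .$$
With $\lambda=H^{-1/2}$, equation (1) yields the bound $d\,e^{C\sqrt H}$ for Algorithms 1 and 2.

For $M<100$, the single policy $\pi_0$ gives (1) with $r=H$ and $\beta=1$, which suffices. For $M\ge100$ put
$$1/\lambda=\min\{\sqrt H,\log(M/21)\},\qquad M'=\lceil20e^{1/\lambda}\rceil\le M .$$
Draw $M'$ policies from $\nu$, and run Algorithm 2 with the uniform prior $\hat\nu$ on them.

Let $\pi^*$ be the best policy in $\Pi_0$. For each $\tau$, the probability that no draw lies in $G_{\pi^*}(\tau)$ is at most $e^{-5}$. Apply Lemma A.1 to $\hat\nu$ with $\beta=1/M'$ and $\Gamma=10M'^2e^r$, and average over the draws. Then apply Lemma A.2(2) with $N=\lceil10^4\Gamma L\rceil$. The total suboptimality is at most
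$$0.01+e^{-5}+0.025+0.04<0.1 .$$
Finally, $\log\Gamma\le C+2/\lambda+2\lambda H\le C(\sqrt H+H/\log M)$.

**Lower bounds in Theorem 4.11.** Let $3\le k\le\sqrt H/31$, and use $k$ blocks of $n=\lfloor H/k\rfloor$ steps. In block $j$ the feature is $z_he_j$, where $e_j$ is a coordinate vector and the $z_h$ are fresh uniform signs. Let $Y_j$ be the average of $z_h\,\mathrm{sgn}(a_h)$ over the block, with $\mathrm{sgn}(0)=1$.

For $u\in\{\pm1\}^k$, the policy with $\theta=u/\sqrt k$ has $\mathbb EY_j=u_j\mu$. Here $\mu=\Pr(|\mathcal N(0,1)|\le k^{-1/2})$, so $\mu^2\ge0.2/k$. Put
$$t=n\mu^2/8\ge H/(80k^2)\ge12 .$$
When its summands are independent, $Y_j$ deviates from its mean by $\mu/2$ in a given direction with probability at most $e^{-t}$.

Let $E_u$ be the event that $u_jY_j>\mu/2$ for at least $7k/8$ indices $j$. By Markov's inequality, the policy with $\theta=u/\sqrt k$ achieves $E_u$ with probability at least $1-8e^{-t}\ge0.8$. By Hoeffding's inequality over uniform $u$, each trajectory lies in at most a fraction $e^{-k/4}\le1/2$ of the events. Lemma A.3 gives $N\ge0.2\,e^{k/4}$ for every algorithm. Taking $k=\lfloor\sqrt H/31\rfloor$ proves $N\ge e^{c\sqrt H}$.

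Now take $k=\lceil8\log(10M)\rceil$. If this exceeds $\sqrt H/31$, then $H/\log M\le C\sqrt H$ and the preceding bound suffices. Otherwise, attach a sign vector $v\in\{\pm1\}^k$ to each exploring policy, so that $v_j\,\mathbb EY_j\ge0$ for all $j$:

- For a memoryless policy, take $v_j=\mathrm{sgn}(\mathbb EY_j)$.
- For $a_h=f(x_h)+\xi_h$, take $v_j=\mathrm{sgn}(f(e_j)-f(-e_j))$ and condition on $\xi$. Each summand has mean $\frac12[\mathrm{sgn}(f(e_j)+\xi_h)-\mathrm{sgn}(f(-e_j)+\xi_h)]$, which is zero or has sign $v_j$.

In both cases all summands are independent. In the second case $v$ depends only on $f$.

At most a fraction $e^{-k/8}\le1/(10M)$ of the vectors $u$ differ from a given $v$ in fewer than $k/4$ places. For any other $u$, the event $E_u$ requires at least $k/8$ blocks with $u_j\ne v_j$ and $u_jY_j>\mu/2$. Its probability is therefore at most $2^ke^{-tk/8}\le e^{-tk/16}$.

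The null run uses at most $M$ sign vectors. Lemma A.3 gives $0.2\le0.1+Ne^{-tk/16}$, and so
$$N\ge0.1\exp\Big(\frac H{1280k}\Big).$$
Taking the geometric mean with the bound $e^{c\sqrt H}$ completes the proof. ∎
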